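# Convex Reformulation of a Regular Problem of Lagrange Can Require 2n−1 State Variables

Claude

*Autonomous unpublished manuscript*

## Introduction.

When a Lagrangian is jointly convex in state and velocity, the optimal value is a convex function of the two endpoints. One may hope, conversely, that a well behaved problem with a convex optimal value function can be rewritten with a jointly convex Lagrangian, and so brought under Rockafellar's duality theory. We show that this can require almost doubling the state space. For every $n\ge2$ we construct a time-dependent, real-analytic Lagrangian on $R^n$, strictly convex and superlinear in the velocity, with exactly one extremal between any two endpoints and with a strictly convex optimal value function. A jointly convex problem with $2n-1$ state variables reproduces this function, the endpoints being linear functions of the new state. No such problem with fewer variables can even approximate it locally uniformly, although state constraints and arcs of bounded variation are allowed. Since $2n$ variables suffice for every finite convex function, the bound is within one of the largest possible.

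## 1. Convex Representations of Optimal Value Functions.

We use the framework of Rockafellar [1] on the interval $[0,1]$. A *convex Lagrangian on* $R^m$ is a Lebesgue-normal integrand $L:[0,1]\times R^m\times R^m\to R\cup\{+\infty\}$ such that each $L(t,\cdot,\cdot)$ is convex and proper. Let $r_L(t,\cdot)$ be its recession function in the velocity. For an arc $y$ of bounded variation, with singular derivative $\pi\,d\mu$, put

$$J_L(y)=\int_0^1L(t,y,\dot y)\,dt+\int_{[0,1]}r_L(t,\pi)\,d\mu ,\tag{1.1}$$

with the convention $\infty-\infty=+\infty$. A function $f$ on $R^n\times R^n$ has a *convex representation with $m$ states* if

$$f(x_0,x_1)=\inf\{J_L(y)\mid C_0y(0)=x_0,\ C_1y(1)=x_1\}\tag{1.2}$$

for some convex Lagrangian on $R^m$ and some linear maps $C_0,C_1:R^m\to R^n$. The infimum may be taken over the absolutely continuous arcs or, if $r_L$ is Borel measurable, over all arcs of bounded variation. Our results cover both choices, and no constraint qualification is assumed.

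The optimal value functions of [1] have $m=n$ and $C_0=C_1=\mathrm{Id}$. Separate closed convex costs or constraints on $y(0)$ and $y(1)$ add no generality, because they can be charged during extra time intervals on which $\dot y=0$. Every finite convex $f$ has a representation with $2n$ states: keep $y=(x_0,x_1)$ constant and charge $f(y)$.

Call a Lagrangian $\Lambda(t,x,v)$ on $[0,1]\times R^n\times R^n$ *regular* if:

(a) it is real-analytic, $\Lambda_{vv}$ is positive definite, and $\Lambda$ is superlinear in $v$, locally uniformly in $(t,x)$;

(b) every solution of its Euler equation extends to $[0,1]$;

(c) exactly one such solution joins any given $x_0$ to any given $x_1$, and it minimizes the integral of $\Lambda$ among absolutely continuous arcs with these endpoints.

The minimum is denoted by $f_\Lambda(x_0,x_1)$. Our question is how many states a convex representation of $f_\Lambda$ needs when $f_\Lambda$ is convex.

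The theory in [1], continued by Rockafellar and Wolenski [2] and by Pennanen and Perkkiö [3], proceeds from a convex Lagrangian to its value function. In the opposite direction, Moser [4] realized monotone twist maps in one degree of freedom by Lagrangians convex in the velocity. Bialy and Polterovich extended this to generating functions with a symmetric, definite mixed Hessian (see [5]). Burago and Ivanov [6] realized small smooth perturbations of simple boundary distance functions by Finsler metrics. These results do not concern joint convexity. Extra state variables are also a familiar remedy when trajectories would otherwise have to cross [7]. That difficulty is absent here, since the minimizers of a regular Lagrangian already lie in $R^n$ and depend analytically on their endpoints. We know of no earlier lower bound exceeding $n$ for the convex value function of a regular Lagrangian.

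The examples have the following form. Fix $n\ge2$ and $N\ge2n+1$. Let $U,V$ be $N\times n$ matrices and let $e\in R^N$. We assume throughout that these data are *generic*, meaning that their entries are algebraically independent over the rationals. For $\varepsilon>0$ set

$$\langle s\rangle=(\varepsilon^2+s^2)^{1/2},\qquad \varphi(s)=s\,\operatorname{arsinh}(s/\varepsilon)-\langle s\rangle .$$

The function $\varphi$ is superlinear, and

$$\varphi''(s)=1/\langle s\rangle,\qquad|\varphi'''(s)|\le\varphi''(s)/\langle s\rangle.\tag{1.3}$$

For $\eta>0$ define

$$\sigma=Uw+Vx+e,\qquad F(w,x)=\sum_{k=1}^N\varphi(\sigma_k),\qquad f_{\eta,\varepsilon}(x_0,x_1)=F\Big(\frac{x_1-x_0}{\eta},\,x_1\Big).\tag{1.4}$$

Thus $f_{\eta,\varepsilon}$ is, up to a factor, the cost of one Euler step for the convex integrand $F$. Its Hessian is positive definite.

In §§2 and 3 we realize $f_{\eta,\varepsilon}$ by a regular Lagrangian for all $\eta$ below a threshold *independent of* $\varepsilon$. This uniformity lets us approach a polyhedral function with $\eta$ fixed. In §§4 and 5 we prove the lower bound for that polyhedral function. The main result is Theorem 4 in §6.

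## 2. Weighted Least Squares and a Correction Field.

Let finitely many vectors $\nu_i$ span $R^n$. A *circuit* is a minimal set $\mathcal C$ of indices whose vectors are linearly dependent. Its dependence $\sum_{j\in\mathcal C}\kappa^{\mathcal C}_j\nu_j=0$ is normalized to have first coefficient $1$. Given numbers $s_i$ and $\rho_i>0$, let $z$ minimize $\sum_i(s_i-\nu_i\cdot z)^2/\rho_i$, and write $(Ps)_i=s_i-\nu_i\cdot z$.

**Proposition 1.** *One has $|z|\le C|s|$ and*

$$|(Ps)_i|\le C\sum_{\mathcal C\ni i}\frac{\rho_i}{\max_{j\in\mathcal C}\rho_j}\,|\kappa^{\mathcal C}\cdot s| .\tag{2.1}$$

*Here $C$ depends only on the number of vectors, a bound for their lengths, and a lower bound for the absolute values of their nonzero $n\times n$ minors.*

**Proof.** We use a classical formula of Jacobi (see [8]). Cramer's rule and the Cauchy–Binet formula express $z$ as a convex combination $\sum_B\omega_Bz_B$ over all bases $B$. The vector $z_B$ solves $\nu_j\cdot z_B=s_j$ for $j\in B$, and $\omega_B$ is proportional to $\det(\nu_B)^2/\prod_{j\in B}\rho_j$. This gives the first bound.

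The residual $s_i-\nu_i\cdot z_B$ vanishes if $i\in B$. Otherwise it equals $\kappa^{\mathcal C}\cdot s/\kappa_i^{\mathcal C}$, where $\mathcal C$ is the circuit in $B\cup\{i\}$. Replacing any $j\in\mathcal C\setminus\{i\}$ by $i$ turns $B$ into another basis, so $\omega_B\le C\rho_i/\rho_j$. Also $\omega_B\le1$, and the coefficients of $\kappa^{\mathcal C}$ are ratios of nonzero minors, up to sign. This proves (2.1). ∎

In this section and the next, $I$ and $J$ denote subsets of $\{1,\dots,N\}$ with $n+1$ elements, and constants $C$ depend only on $(U,V,e)$. Define a vector $r_I^\eta\in R^N$, supported on $I$, and an affine function $\ell_I^\eta$ by

$$r_I^\eta\cdot h=\det[(U+\eta V)_I,\ h_I],\qquad \ell_I^\eta(x)=r_I^\eta\cdot(Vx+e).$$

The superscript is omitted when $\eta=0$. Since $\sigma=(U+\eta V)w+V(x-\eta w)+e$, we have

$$\ell_I^\eta(x-\eta w)=r_I^\eta\cdot\sigma,\qquad \ell_I(x)=r_I\cdot\sigma .\tag{2.2}$$

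The hyperplanes $\ell_I=0$ form a section of a discriminantal arrangement. The next fact reflects the structure of such arrangements for generic data, established by Athanasiadis [9]. We include a direct proof.

**Proposition 2.** *Let $\mathcal C$ be a circuit of the vectors $\nabla\ell_J$, and let $I\in\mathcal C$. Every function $\sigma_k$ with $k\in\bigcup_{J\in\mathcal C}J$ is a linear combination of the functions $\sigma_i$ $(i\in I)$ and $\ell_J$ $(J\in\mathcal C)$.*

**Proof.** Suppose first that the vectors $r_J$, $J\in\mathcal C$, are independent. They depend only on $U$. Genericity of $V$ therefore forces $|\mathcal C|=n+1$, and genericity of $(V,e)$ makes the $\ell_J$ a basis of the affine functions of $x$. Together with the $\sigma_i$, $i\in I$, they span all affine functions of $(w,x)$.

Otherwise the $r_J$ are minimally dependent. Choose nonzero multiples $\hat r_J$ with $\sum_J\hat r_J=0$. A minor which vanishes at the generic matrix $U$ vanishes identically, so this dependence persists smoothly when $U$ varies.

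Let $h\in R^N$ satisfy $h_I=0$ and $r_J\cdot h=0$ for all $J\in\mathcal C$. Then $h_J=U_Jw_J$ for certain $w_J\in R^n$, with $w_I=0$. Vary $U$ in an arbitrary direction $U'$. The derivative $\hat r_J'$ is supported on $J$, and $\hat r_J^TU=0$ holds throughout the variation. Hence

$$0=\sum_J\hat r_J'\cdot h=\sum_J(\hat r'_J)^TUw_J=-\sum_J\hat r_J^TU'w_J .$$

It follows that $\sum_J\hat r_Jw_J^T=0$. The dependence among the $\hat r_J$ is unique up to a factor, so all the $w_J$ coincide and are therefore zero. Thus $h_k=0$.

Consequently the linear form $h\mapsto h_k$ is a combination of the forms $h_i$ and $r_J\cdot h$. Substitute $h=\sigma$ and use (2.2). ∎

At a point $(w,x)$, let a dot denote differentiation in a direction $(\dot w,\dot x)$, and set

$$\rho_I=\max_{k\in I}\langle\sigma_k\rangle,\qquad\theta=\max_k|\dot\sigma_k|/\langle\sigma_k\rangle .\tag{2.3}$$

**Proposition 3.** *There is $\eta_1>0$ with the following property. For $0<\eta\le\eta_1$ and every $\varepsilon>0$, there is a real-analytic map $Z:R^n\to R^n$ with $|Z'|\le C$ such that the functions $R_I$ defined by*

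$$\ell_I^\eta(x-\eta Z(x))=\ell_I(x)+\eta R_I(x)\tag{2.4}$$

*satisfy, at every $(w,x)$ and in every direction,*

$$|R_I|\le C\rho_I,\qquad|\dot R_I|\le C\theta\rho_I .\tag{2.5}$$

**Proof.** Put $\nu_J=\nabla\ell_J^\eta$ and $s_J=(\ell_J^\eta-\ell_J)/\eta$. Any minor formed from the coefficients of the $\ell_J^\eta$ is an integer polynomial in $(U+\eta V,V,e)$. It either vanishes identically or is nonzero at $\eta=0$. For small $\eta$, therefore, the $\nu_J$ span $R^n$ and have the same circuits as the $\nabla\ell_J$, and Proposition 1 applies with a uniform constant.

Let $Z(x)$ minimize

$$\sum_J\frac{(s_J(x)-\nu_J\cdot Z)^2}{\langle\ell_J(x)\rangle}.$$

Then $Z$ is analytic and $R=Ps$.

Consider a circuit $\mathcal C$ with coefficients $\kappa_J(\eta)$. These are smooth at $\eta=0$, and $\sum_J\kappa_J(\eta)\ell_J^\eta$ is a constant $c(\eta)$. We have

$$\kappa^{\mathcal C}\cdot s=\frac{c(\eta)-c(0)}{\eta}-\sum_{J\in\mathcal C}\frac{\kappa_J(\eta)-\kappa_J(0)}{\eta}\,\ell_J .$$

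If $c(0)=0$, the $\ell_J$ are dependent. So are the $\ell_J^\eta$, and $c(\eta)=0$. If $c(0)\neq0$, the constant function $1$ is a combination of the $\ell_J$. In both cases

$$\kappa^{\mathcal C}\cdot s=\sum_{J\in\mathcal C}t_J\ell_J\quad\text{with constants }|t_J|\le C.\tag{2.6}$$

Now (2.1) and (2.2) give $|R_I|\le C\langle\ell_I\rangle\le C\rho_I$.

Differentiating the normal equation $\sum_JR_J\nu_J/\langle\ell_J\rangle=0$ gives

$$\dot R=P(\dot s+\zeta)-\zeta,\qquad \zeta_J=-R_J\ell_J\dot\ell_J/\langle\ell_J\rangle^2 .$$

Here $|\zeta_J|\le C|\dot\ell_J|$. With $d_{\mathcal C}=\max_{J\in\mathcal C}\langle\ell_J\rangle$, we obtain from (2.1) and (2.6)

$$|\dot R_I|\le C|\dot\ell_I|+C\sum_{\mathcal C\ni I}\frac{\langle\ell_I\rangle}{d_{\mathcal C}}\max_{J\in\mathcal C}|\dot\ell_J| .\tag{2.7}$$

In particular $|\dot R|\le C|\dot x|$, whence $|Z'|\le C$.

Finally, for $I,J\in\mathcal C$, formula (2.2) and Proposition 2 yield

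$$|\dot\ell_J|\le C\theta\rho_J\le C\theta(\rho_I+d_{\mathcal C}).$$

Insert this in (2.7), and use $\langle\ell_I\rangle\le d_{\mathcal C}$ and $\langle\ell_I\rangle\le C\rho_I$. The second estimate in (2.5) follows. ∎

## 3. A Regular Lagrangian with Prescribed Optimal Values.

**Theorem 1.** *For generic $(U,V,e)$ there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$ and every $\varepsilon>0$, one has $f_{\eta,\varepsilon}=f_\Lambda$ for a regular Lagrangian $\Lambda$ on $R^n$.*

**Proof.** We first construct the extremals. Then, as in [6], we recover the Hamiltonian from a family of solutions of its Hamilton–Jacobi equation.

*The extremals.* Let $K=F_{ww}^{-1}F_{wx}$. By (1.3), $K\dot x$ is the least squares solution in Proposition 1 for the rows of $U$, the data $V\dot x$, and the numbers $\langle\sigma_k\rangle$. Hence $|K|\le C$. Take $Z$ from Proposition 3 and put

$$T=\mathrm{Id}-\eta(1-t)Z'+\eta tK .$$

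For small $\eta$ we have $|T-\mathrm{Id}|\le\frac12$ and $\eta|Z'|\le\frac12$. The system

$$\dot x=\eta T^{-1}(w-Z(x)),\qquad\dot w=-K\dot x\tag{3.1}$$

conserves

$$\xi=(1-t)(x-\eta Z(x))+t(x-\eta w).\tag{3.2}$$

By (2.2) and (2.4), it also conserves

$$\ell_I^\eta(\xi)=\ell_I(x)+\eta(1-t)R_I(x)+t\,(r_I^\eta-r_I)\cdot\sigma .$$

Differentiation and (2.5) give $|\dot\ell_I|\le C\eta(1+\theta)\rho_I$.

On the other hand, $\dot\sigma=V\dot x-UK\dot x$ is the residual of the least squares problem just mentioned. The circuits of the rows of $U$ are the sets $I$, and $r_I\cdot V\dot x=\dot\ell_I$. Thus (2.1) gives

$$\theta\le C\max_I|\dot\ell_I|/\rho_I\le C\eta(1+\theta).$$

For $\eta\le\eta_0$, with $\eta_0$ independent of $\varepsilon$, we conclude that

$$\theta\le\tfrac12 .\tag{3.3}$$

Since the affine map $(w,x)\mapsto\sigma$ is injective, every solution of (3.1) extends to $[0,1]$.

*The Hamiltonian.* Define

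$$p=\eta^{-1}(\mathrm{Id}-\eta(1-t)Z')^TF_w+tF_x,\qquad H=F_w\cdot(w-Z)-F .$$

Then $p_w=\eta^{-1}T^TF_{ww}$. For fixed $(t,x)$, the map $w\mapsto F_w$ is a diffeomorphism of $R^n$. The derivative of $\eta p$ with respect to $F_w$ is $T^T$, which is within $\frac12$ of the identity. So $w\mapsto p$ is also a diffeomorphism of $R^n$.

We may therefore regard $H$ as an analytic function of $(t,x,p)$. Its gradient with respect to $w$ is $F_{ww}(w-Z)$, so

$$H_p=\eta T^{-1}(w-Z).\tag{3.4}$$

For $t>0$, solve (3.2) for $w$ and set $u(t,x;\xi)=tF(w,x)$. Direct calculation gives

$$u_x=p,\qquad u_t=-H,\qquad u_{\xi\xi}=\frac{F_{ww}}{\eta^2t},\qquad u_{x\xi}=-\frac{p_w}{\eta t}.$$

Thus $u_t+H(t,x,u_x)=0$. By (3.4), the characteristics are the solutions of (3.1). Differentiating this equation twice in $\xi$ gives

$$(\partial_t+H_p\cdot\partial_x)u_{\xi\xi}+u_{x\xi}^TH_{pp}u_{x\xi}=0.$$

Using (1.3) and (3.3), we obtain

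$$p_w^TH_{pp}\,p_w=F_{ww}-t\,U^T\operatorname{diag}\big(\varphi'''(\sigma_k)\dot\sigma_k\big)U\ \ge\ \tfrac12F_{ww}.$$

This extends by continuity to $t=0$, so $H_{pp}$ is positive definite everywhere.

By (3.4) the map $p\mapsto H_p$ is proper, and it is therefore a diffeomorphism of $R^n$. The Legendre transform $\Lambda_0$ of $H$ consequently has property (a). A characteristic passes through every $(t,x,p)$, so the extremals of $\Lambda_0$ are precisely the curves given by (3.1). This proves (b).

*The optimal values.* Let $\Lambda$ be $\Lambda_0$ written in the state variable $y=x-\eta(1-t)Z(x)$. This is a global analytic change of coordinates, and it preserves (a) and (b). Along an extremal, $y(0)=\xi$ and $y(1)=x(1)$. The endpoints $y(0)=x_0$, $y(1)=x_1$ therefore correspond to the single terminal condition

$$x(1)=x_1,\qquad w(1)=(x_1-x_0)/\eta .$$

The action of this extremal is $[tF]_0^1=f_{\eta,\varepsilon}(x_0,x_1)$.

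Take any absolutely continuous arc $y$ with these endpoints, and let $x(\cdot)$ be its expression in the old coordinates. Apply Fenchel's inequality on $[s,1]$ to the solution $u$ with $\xi=y(s)$. This gives

$$\int_s^1\Lambda(t,y,\dot y)\,dt\ \ge\ f_{\eta,\varepsilon}(y(s),x_1)-sF(0,x(s)).$$

The integrand is bounded below, so we may let $s\to0$. This proves (c) and the theorem. ∎

## 4. Cutting and Joining Arcs of Bounded Variation.

We now derive a finite-dimensional consequence of (1.2). The use of a slack matrix to bound the size of a convex formulation goes back to Yannakakis [10]. Here the relevant matrices are those lying between zero and the slack matrix.

Let $f$ be finite and convex. Take finitely many points $z_i=(x_0^i,x_1^i)$ and finitely many affine minorants

$$q_j(x_0,x_1)=q_j^0(x_0)+q_j^1(x_1)$$

of $f$. Set

$$S_{ij}=f(z_i)-q_j(z_i),\qquad\Omega=\operatorname{co}\{x_0^i\}\times\operatorname{co}\{x_1^i\}.$$

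**Theorem 2.** *Suppose that $f$ is a uniform limit on $\Omega$ of functions having convex representations with $m$ states. For every linear functional $\tau$ on matrices, there is a matrix $E$ with $0\le E_{ij}\le S_{ij}$ and $\tau(E)=\frac12\tau(S)$ such that*

$$E_{ij}+q_j^0(x_0^i)=\alpha_i+\beta_j+X_i\cdot P_j\tag{4.1}$$

*for some numbers $\alpha_i,\beta_j$ and vectors $X_i,P_j\in R^m$.*

**Proof.** Let $g$ have a representation (1.2), with $|g-f|<\delta$ on $\Omega$. Choose arcs $y_i$, admissible for $z_i$, whose costs $J_i$ satisfy $|J_i-f(z_i)|<\delta$. Let $A_i(t)$ be the cost accumulated by $y_i$ up to time $t$.

The function $t\mapsto(y_i(t),A_i(t))_i$ has bounded variation. Fill each of its jumps, including those at $0$ and $1$, by a line segment. After reparametrization we obtain a continuous path $(Y_i(s),\alpha_i(s))_i$, $0\le s\le1$, from $(y_i(0),0)_i$ to $(y_i(1),J_i)_i$.

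Fix $s$, and let $\lambda,\mu$ be probability vectors with $\sum\lambda_iY_i=\sum\mu_iY_i$. We claim that

$$g\Big(\sum\lambda_ix_0^i,\ \sum\mu_ix_1^i\Big)\le\sum\lambda_i\alpha_i+\sum\mu_i(J_i-\alpha_i).\tag{4.2}$$

Indeed, $s$ corresponds to a time $t$ and a fraction $\vartheta\in[0,1]$ of the jump at $t$, which may be zero. Follow $\sum\lambda_iy_i$ before $t$ and $\sum\mu_iy_i$ after $t$. The resulting arc has at $t$ the jump

$$\vartheta\sum\lambda_i\Delta y_i(t)+(1-\vartheta)\sum\mu_i\Delta y_i(t).$$

Convexity of $L$ and sublinearity of $r_L$ give (4.2). If the $y_i$ are absolutely continuous, so is the new arc.

For each $j$ we seek an affine function $h_j$ on $R^m$ such that, for all $i$,

$$\alpha_i-J_i+q_j^1(x_1^i)-\delta\ <\ h_j(Y_i)\ <\ \alpha_i-q_j^0(x_0^i)+\delta .\tag{4.3}$$

By the theorem of the alternative, it suffices that the $\lambda$-average of the right sides exceed the $\mu$-average of the left sides whenever $\sum\lambda_iY_i=\sum\mu_iY_i$. By (4.2), the difference of these averages is at least the value of $g-q_j+2\delta$ at a point of $\Omega$. This is positive.

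At $s=0$ we may take $h_j=-q_j^0\circ C_0$, and at $s=1$ we may take $h_j=q_j^1\circ C_1$. The conditions (4.3) are open in $s$ and convex in $h_j$. A partition of unity therefore gives a continuous choice of $h_j$ with these end values.

The matrix

$$E_{ij}(s)=\alpha_i-q_j^0(x_0^i)-h_j(Y_i)$$

moves continuously from $0$ to $(J_i-q_j(z_i))$. It has the form (4.1) and satisfies $-\delta<E_{ij}<S_{ij}+2\delta$. Select $s$ with $\tau(E(s))=\frac12\tau(E(1))$, let $\delta\to0$, and pass to a convergent subsequence of these matrices.

The form (4.1) survives in the limit. In fact, a matrix $(G_{ij})$ has the form on its right side exactly when $(G_{ij}-G_{i1}-G_{1j}+G_{11})$ has rank at most $m$. ∎

## 5. Rigidity of a Polyhedral Value Function.

In this section $N=2M$, and the indices are grouped into the *pairs* $\{1,2\},\{3,4\},\dots$. For $z=(x_0,x_1)$ write

$$\sigma_k(z)=a_k\cdot x_1-b_k\cdot x_0+e_k ,\tag{5.1}$$

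where all the entries of the $a_k,b_k,e_k$ are algebraically independent over the rationals. Any $n$ of the $a_k$, any $n$ of the $b_k$, and any $2n$ of the gradients $\nabla\sigma_k$ are linearly independent.

Suppose that each index $k$ also carries a linear form $c_k$ on $R^{2n-2}$ and a number $g_k$. Call a set $I$ of $2n$ indices *compatible* if there are an affine map $X^I:R^{2n}\to R^{2n-2}$ and numbers $\lambda_k$, which may depend on $I$, such that

$$c_k(X^I(z))+g_k=b_k\cdot x_0+\lambda_k\sigma_k(z)\quad\text{for all $z$ and all }k\in I.\tag{5.2}$$

A *relation* on a set of indices is a vector $\alpha$, supported there, with $\sum\alpha_kc_k=0$. By (5.2), every relation on a compatible set satisfies

$$\sum\alpha_k(1-\lambda_k)b_k=0,\qquad\sum\alpha_k\lambda_ka_k=0 .\tag{5.3}$$

A relation is *pure* if it is nonzero and either $\sum\alpha_kb_k=0$ or $\sum\alpha_ka_k=0$.

**Proposition 4.** *There is $M>n$, depending only on $n$, with the following property. If every union of $n$ pairs is compatible, then some such union carries a pure relation.*

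**Proof.** Suppose there are counterexamples for all $M>n$. An ultraproduct gives a counterexample with an infinite sequence of pairs, over a field of characteristic zero. Its entries generate a countable field, which we embed in $\mathbb C$. Compatibility means that a linear system is solvable, and the absence of pure relations is a rank condition. Both are preserved by these changes of field.

Collect the values of $(a,b,e,c,g)$ for the two indices of a pair into one point $\chi$ of a complex affine space. Among the Zariski closed sets containing infinitely many of these points, choose a minimal one, $\mathcal V$. It is irreducible, and the points of the sequence which it contains are dense in it.

The projection of $\mathcal V$ to the coordinates $(a,b,e)$ is dominant. Indeed, a nonzero polynomial has its coefficients in a field of finite transcendence degree. It can therefore vanish at only finitely many of our algebraically independent data points.

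The $n$-tuples of distinct points of the sequence lying in $\mathcal V$ are dense in $\mathcal V^n$, and our conditions are constructible. So a general tuple $(\chi_1,\dots,\chi_n)\in\mathcal V^n$ is compatible and carries no pure relation. Here "general" means belonging to a suitable nonempty Zariski open set.

Let $\delta_j\in\{0,1,2\}$ be the increase in the rank of the forms $c_k$ when a $j$th general pair is added to $j-1$ others. The sequence $\delta_j$ is nonincreasing, and $\delta_1+\dots+\delta_n\le2n-2$. There are thus two cases.

*Case 1: $\delta_n=0$.* The forms of $n-1$ general pairs then span all the forms occurring on $\mathcal V$. Factor out their common kernel, so that the values of these forms determine $X^I(z)$.

For a general tuple, let $z$ be the common zero of its $2n$ functions $\sigma_k$. Let $\Pi_i$ be the plane through $z$ on which the $\sigma_k$ of all pairs other than the $i$th vanish. On $\Pi_i$, the equations (5.2) for those other pairs determine $X^I$ without reference to $\chi_i$. The planes $\Pi_i$ affinely span $\mathbb C^{2n}$, so $X^I$ is unique and depends rationally on the tuple. Let $G$ be its linear part and put $X=X^I(z)$.

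When only $\chi_i$ varies, $z$ moves in $\Pi_i$, and the restriction of $X^I$ to $\Pi_i$ stays fixed. As this holds for each $i$,

$$dX=G\,dz .\tag{5.4}$$

Work in a small neighborhood of a general tuple, where the projection to the data $(a,b,e)$ is a submersion. Then $z$ is a submersion too, and (5.4) gives $X=\Psi(z)$ for a holomorphic map $\Psi$ with $\Psi'(z)=G$.

Varying $\chi_1$ shows that $\Psi$ is affine on $\Pi_1$ near $z$. The pointed planes $(z,\Pi_1)$ fill an open set, so $\Psi''=0$. Consequently $G$ is constant on the neighborhood.

The kernel of $G$ contains two independent vectors $(u_1,v_1)$ and $(u_2,v_2)$. By (5.2),

$$(1-\lambda_k)\,b_k\cdot u_l+\lambda_k\,a_k\cdot v_l=0,\qquad l=1,2 .\tag{5.5}$$

Hence $(b\cdot u_1)(a\cdot v_2)=(b\cdot u_2)(a\cdot v_1)$ for an open set of $(a,b)$. This says that $u_1v_2^T=u_2v_1^T$. If $u_1,u_2$ are independent, then $v_1=v_2=0$. Otherwise we may change basis so that $u_2=0$ and $v_2\ne0$, and then $u_1=0$.

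In the first event, choose a tuple in the neighborhood with all $b_k\cdot u_1\neq0$. Then (5.5) gives $\lambda_k=1$ for all $k$. In the second event, we similarly obtain $\lambda_k=0$ for all $k$. By (5.3), every nonzero relation on this tuple is pure. Nonzero relations exist, so this is a contradiction.

*Case 2: $\delta_{n-1}=\delta_n=1$.* The relations on $n$ general pairs project onto a line in the two coordinates of the $i$th pair. The relations on any $n-1$ of these pairs, including the $i$th, also project onto a line, necessarily the same one.

For a relation $\alpha$, put $\gamma_k=\lambda_k\alpha_k$. By (5.2),

$$\sum\gamma_k\nabla\sigma_k=-\sum\alpha_k(b_k,0).$$

So $\gamma$ is determined by $\alpha$ and the data on its support. The restrictions of $(\alpha,\gamma)$ to the $i$th pair thus form a line in $\mathbb C^4$ which can be computed after deleting any one of the other pairs. This line is therefore a rational function of $\chi_i$ alone. By symmetry it is the same function for every $i$.

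Let $W(\chi_i)\subset\mathbb C^n\times\mathbb C^n$ be the image of this line under the injective map

$$(\alpha,\gamma)\mapsto\sum_{k\text{ in the pair}}\big((\alpha_k-\gamma_k)b_k,\ \gamma_ka_k\big).$$

There is a nonzero relation on $n-1$ general pairs. By (5.3), any $n-1$ general lines $W(\chi)$ are therefore dependent. So the rank of successively chosen general lines stops increasing before it reaches $n-1$, and all general lines $W(\chi)$ lie in a fixed subspace of dimension at most $n-2$.

The two projections of that subspace to $\mathbb C^n$ have dimension at most $n-2$. For a general pair, the plane spanned by its two vectors $b_k$ meets the first projection only at $0$. Likewise, the plane spanned by its two vectors $a_k$ meets the second only at $0$. This forces $W(\chi)=\{0\}$, a contradiction. ∎

Fix $M$ as in Proposition 4. We impose the following condition on the functions (5.1).

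**(Q)** The set $Q=\{z\mid\sigma_k(z)\ge0\text{ for all }k\}$ is a simple $2n$-dimensional polytope with $2M$ facets, and the facets belonging to any $n$ pairs meet in a vertex.

The polar of a cyclic polytope has this property, by Gale's evenness condition [11, Theorem 0.7]. The property persists under small perturbations of the coefficients, so it is consistent with genericity.

**Theorem 3.** *Assume that the functions (5.1) are generic and satisfy (Q). Then $f_0=\sum_k|\sigma_k|$ is not a uniform limit, on the product of the two projections of $Q$ to $R^n$, of functions having convex representations with at most $2n-2$ states.*

**Proof.** Suppose it is. By adding idle states, we may take exactly $2n-2$. Apply Theorem 2 to the vertices of $Q$ and the minorants

$$q_0=\sum_l\sigma_l,\qquad q_k=q_0-2\sigma_k ,$$

with $q_k^0(x_0)=q_0^0(x_0)+2b_k\cdot x_0$. Their slacks at a vertex $z$ are $0$ and $2\sigma_k(z)$. In (4.1), subtract the column of $q_0$ from that of $q_k$ and divide by $2$. We obtain, on the vertices,

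$$c_k(X_z)+g_k=b_k\cdot x_0+D_k(z),\qquad0\le D_k(z)\le\sigma_k(z),\tag{5.6}$$

where $D_k(z)=E_{zk}/2$ and the $c_k$ are linear forms on $R^{2n-2}$.

Let $z$ be a vertex and $I$ its set of facets. For $k\in I$, let $z^k$ be the neighboring vertex off the $k$th facet, and put

$$\lambda_k=D_k(z^k)/\sigma_k(z^k)\in[0,1].$$

Let $X^I$ interpolate $X$ affinely at $z$ and its $2n$ neighbors. Equation (5.2) holds at these points by (5.6), and hence it holds everywhere. Thus the index set of every vertex is compatible.

At one fixed vertex, $\sum_k\lambda_k$ is a linear functional of $E$, with value $2n$ at $E=S$. We take this functional as $\tau$ in Theorem 2. At that vertex, then,

$$\sum_{k\in I}\lambda_k=n .\tag{5.7}$$

By (Q) and Proposition 4, some vertex carries a pure relation $\alpha$. Suppose that $\sum\alpha_kb_k=0$. Then (5.3) gives $\sum\alpha_k\lambda_k\nabla\sigma_k=0$, so $\alpha_k\lambda_k=0$ for all $k$. Since $\alpha$ has at least $n+1$ nonzero entries, at most $n-1$ of the $\lambda_k$ at this vertex are nonzero.

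For any other relation $\alpha'$ at this vertex, the second equation in (5.3) now forces $\alpha_k'\lambda_k=0$ for all $k$. The first then gives $\sum\alpha'_kb_k=0$.

A neighboring vertex shares $2n-1$ indices with this one. These indices carry a nonzero relation, because the $c_k$ are forms on $R^{2n-2}$. So the neighbor also has a pure relation of the same kind. The graph of $Q$ is connected, and therefore $\sum\lambda_k\le n-1$ at every vertex.

If instead $\sum\alpha_ka_k=0$, exchange $a$ with $b$ and $\lambda$ with $1-\lambda$. The same argument gives $\sum\lambda_k\ge n+1$ at every vertex. Either conclusion contradicts (5.7). ∎

## 6. The Number of State Variables.

The matching upper bound uses straight lines as extremals, as in Moser's construction [4].

**Proposition 5.** *Suppose that, for each $k$, the first coordinates of $a_k$ and $b_k$ have a positive product. Then $\sum_k\varphi(\sigma_k(x_0,x_1))$ has a convex representation with $2n-1$ states.*

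**Proof.** Write $x_i=(s_i,x_i')$ with $s_i\in R$. Then

$$\sigma_k=\alpha_ks_1-\beta_ks_0+\gamma_k(x_0',x_1'),$$

where $\alpha_k\beta_k>0$ and $\gamma_k$ is affine. Use the state $(s,x_0',x_1')$, with its last $2n-2$ coordinates constrained to be constant. Put $m_k(t)=(1-t)\alpha_k+t\beta_k$ and

$$L=\sum_k\frac{\alpha_k\beta_k}{m_k(t)^2}\,\varphi\big(m_k(t)\dot s-\dot m_ks+\gamma_k(x_0',x_1')\big).$$

This is a convex Lagrangian. It is superlinear in $\dot s$, so only absolutely continuous arcs have finite cost.

Each weight $\alpha_k\beta_k/m_k^2$ is a probability density on $[0,1]$. The mean of $m_k\dot s-\dot m_ks$ with respect to it is

$$\alpha_k\beta_k\,[s/m_k]_0^1=\alpha_ks_1-\beta_ks_0 .$$

Jensen's inequality gives $J_L\ge\sum\varphi(\sigma_k)$. If $s$ is affine in $t$, every argument of $\varphi$ is constant, and equality holds. ∎

**Theorem 4.** *For every $n\ge2$ there is a regular Lagrangian $\Lambda$ on $R^n$ with the following properties.*

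(a) *The function $f_\Lambda$ is real-analytic and has an everywhere positive definite Hessian.*

(b) *It has a convex representation with $2n-1$ states.*

(c) *There are a compact set $\Omega\subset R^n\times R^n$ and a number $\delta>0$ such that*

$$\sup_\Omega|g-f_\Lambda|\ge\delta$$

*for every $g$ having a convex representation with at most $2n-2$ states.*

**Proof.** Take $M$ from Proposition 4 and let $N=2M$. Choose generic $(U,V,e)$ such that the polytope $\{(w,x)\mid Uw+Vx+e\ge0\}$ has the combinatorial properties in (Q). Fix a rational $\eta\in(0,\eta_0]$ so small that corresponding entries of $U$ and $U+\eta V$ have the same sign.

The substitution $w=(x_1-x_0)/\eta$, $x=x_1$ is invertible. It puts $\sigma_k$ in the form (5.1), with $b_k$ and $a_k$ the rows of $U/\eta$ and $U/\eta+V$. These data are generic, and they satisfy (Q) and the hypothesis of Proposition 5.

By Theorem 3, on a certain compact set $\Omega$ the function $f_0$ is at a positive uniform distance from all functions represented with at most $2n-2$ states. Now

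$$\varphi(s)=|s|\log(1/\varepsilon)+|s|\log(|s|+\langle s\rangle)-\langle s\rangle ,$$

and the last two terms are bounded on bounded sets, uniformly for $0<\varepsilon\le1$. Hence $f_{\eta,\varepsilon}/\log(1/\varepsilon)\to f_0$ uniformly on $\Omega$ as $\varepsilon\to0$.

Multiplication by a positive constant preserves representability, so $f_{\eta,\varepsilon}$ has property (c) for small $\varepsilon$. Fix such an $\varepsilon$. Since $\eta_0$ does not depend on $\varepsilon$, Theorem 1 supplies $\Lambda$ with $f_\Lambda=f_{\eta,\varepsilon}$. Property (a) follows from (1.3) and (1.4), and (b) follows from Proposition 5. ∎

**Corollary.** *For every $n\ge2$, some regular Lagrangian on $R^n$ has a strictly convex optimal value function which is not a locally uniform limit of optimal value functions of convex Lagrangians on $R^n$, whether over absolutely continuous arcs or over arcs of bounded variation.*

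**Proof.** Apply Theorem 4(c), noting that $n\le2n-2$. ∎

For $n\ge2$, the largest number of states needed by a convex optimal value function of a regular Lagrangian on $R^n$ is therefore either $2n-1$ or $2n$. We have not determined which. The proof also gives no explicit value for $M$ or $\delta$.
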